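# The Price of Model Combining and Model Selection in Factorial Data Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the additive term can be in a bound that compares an estimator of the cell means with $C$ times the risk of the best hierarchical ANOVA model. The known bound for ARM (Adaptive Regression by Mixing) has $C\ge2$ and a term of order $\sigma^2(\log K)/n$, where $K$ is the number of models. We consider balanced, replicated two-level designs with Gaussian errors of unknown variance, and let the number of factors grow. For fixed $C>1$, the best term is $\sigma^2(\log K)^{\gamma(C)+o(1)}/n$, where $\gamma(C)\in(0,1)$ is determined by a scalar minimax problem. We find the exponent for arbitrary estimators, for combining and for selection, the last two being allowed to use non-hierarchical fits. Selection has a strictly larger exponent for every $C>1$. At $C=2$, a convex combination of hierarchical fits achieves an exponent below 0.49, while selection needs more than 0.69 and every estimator needs more than 0.38. We also obtain the sharp constants at $C=1$ and, for $C>1$, the exponential order with arbitrary numbers of levels.

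*Key words:* model combining, model selection, ANOVA, hierarchical models, oracle inequality, minimax lower bound

## 1 Introduction

A difficulty in analyzing a factorial experiment is the number of plausible models. If an interaction may enter only together with its lower order terms, there are 19 models for three factors and 167 for four. With $d$ factors, the number $K$ of such hierarchical models satisfies $\log_2K\sim\binom d{\lfloor d/2\rfloor}$ (Kleitman, 1969).

Chen, Giannakouros and Yang (2007) adapted the ARM method of Yang (2001) to this setting. Under boundedness conditions, they bounded the risk of a version of ARM by a multiple of the best candidate risk, plus a term for variance estimation, plus a remainder of order $\sigma^2(\log K)/n$. The multiple is at least 2. Their simulations favored combining over selection when there were weak interactions or more factors.

In a two-level design this remainder is within a factor of order $\sqrt d$ of the risk of the saturated model. We ask how far it can be reduced, and whether selection can reduce it as far as combining can.

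Other work has removed the boundedness conditions and lowered the multiple. For known variance, Leung and Barron (2006) obtained leading constant 1 with remainder $4\sigma^2(\log K)/n$, and Giraud (2008) studied mixing with unknown variance. The order $\log K$ is necessary for the worst lists of models (Bellec, 2018), whereas nested lists cost only $O(\sigma^2/n)$ (Bellec and Yang, 2020). Abramovich and Grinshtein (2013) and Ye and Yang (2019) studied minimax rates under structural constraints, including hierarchy for pairwise interactions. Those rates hold up to constant or logarithmic factors. Here constants cannot be ignored, because the leading constant turns out to determine the *power* of $\log K$ in the remainder.

Selection is known to be inferior to combining when the leading constant must equal 1 (Juditsky et al., 2008). With any fixed larger constant, penalized selection attains the order $\log K$ for every list (Birgé and Massart, 2007). Peng and Yang (2022) and Cui and Yang (2026) compared the oracle risks of the two approaches for nested models. We show that for factorial models a polynomial gap between the two remainders persists at every fixed leading constant greater than 1.

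Section 2 formulates the problem and section 3 states the results. Section 4 gives an algorithm that attains the lower bounds. In section 5 we evaluate the bounds at leading constant 2, and show that no choice of prior in the Leung–Barron bound gives the right exponent there. Section 6 concludes. The risk bound for the algorithm and the proofs of the theorems are in the appendix.

## 2 Problem Setup

Consider $d$ factors with $I_1,\dots,I_d\ge2$ levels, $N=\prod I_j$ cells and $J\ge2$ replicates per cell, so that $n=NJ$. The errors are independent $N(0,\sigma^2)$ with $\sigma^2$ unknown. The risk $R(\mu,\hat\mu)$ is the mean squared error averaged over the cells.

A *term* is a set $S\subseteq\{1,\dots,d\}$. It has $m_S=\prod_{j\in S}(I_j-1)$ degrees of freedom. Fix orthonormal contrasts for each term and measure them in units of $\sigma/\sqrt n$. Their least squares estimates are independent, with
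$$X_S=\theta_S+Z_S,\qquad Z_S\sim N(0,I_{m_S}),$$
and $R(\mu,\hat\mu)=(\sigma^2/n)E\|\hat\theta-\theta\|^2$ in the Euclidean norm.

Let $s^2$ be the pooled within-cell variance divided by $\sigma^2$. It is independent of $X$, and $\nu s^2\sim\chi^2_\nu$ with $\nu=N(J-1)\ge N$. Our estimators have the form $sF(X/s)$, so the resulting cell means can be computed without knowing $\sigma$. Our lower bounds hold even if $\sigma$ is known.

A *hierarchical model* is a family $D$ of terms that contains $\emptyset$ and is closed under taking subsets. In units of $\sigma^2/n$, its least squares fit $\hat\mu^{(D)}$ has risk
$$r(D,\theta)=\sum_{S\in D}m_S+\sum_{S\notin D}\|\theta_S\|^2 .$$
Put $r^*(\theta)=\min_Dr(D,\theta)$. We study bounds of the form
$$R(\mu,\hat\mu)\le C\min_DR(\mu,\hat\mu^{(D)})+P\,\frac{\sigma^2}{n}\qquad\text{for all }\mu,\sigma. \tag{1}$$
This is more demanding than the form of the ARM bound, since the candidates use all the data and there is no term for variance estimation.

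We consider three classes of possibly randomized procedures.

- **all**: arbitrary estimators.
- **com** (combining): each estimated contrast is multiplied by a data dependent number in $[0,1]$. These are the convex combinations of least squares fits on sets of contrasts.
- **sel** (selection): each estimated contrast is kept or dropped, depending on the data. This includes AIC, BIC and dropping the insignificant terms of the ANOVA table.

For a class $\star$, the *price* is the infimum of the possible remainders:
$$P_\star(C)=\inf_{\hat\theta\in\star}\ \sup_{\mu,\sigma}\ \{E\|\hat\theta-\theta\|^2-Cr^*(\theta)\}.$$

We write $w=\binom d{\lfloor d/2\rfloor}$ and $\binom d{<k}=\sum_{j<k}\binom dj$. The binary entropy in bits is $H$, and $\varphi$ is the standard normal density. Limits are taken as $d\to\infty$ and are uniform in $J\ge2$.

## 3 The Smallest Possible Remainder

### 3.1 A Scalar Problem

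For one observation $X\sim N(\theta,1)$ and $C\ge1$, let
$$\rho_\star(C)=\inf_{\hat\theta\in\star}\ \sup_{\theta\in\mathbb R}\ \{E(\hat\theta-\theta)^2-C\min(\theta^2,1)\}.$$
Scalar problems of this kind are classical; see Sawa and Hiromatsu (1973), Bickel (1983) and Donoho and Johnstone (1994). Also define
$$\Lambda_d(u,a)=\max_{1\le k\le d}\Big\{u\binom dk-a\binom d{<k}\Big\},\qquad \psi_C(u)=H\Big(\frac{u}{2u+C-1}\Big).$$
For $C>1$, the function $\psi_C$ is continuous and strictly increasing from $(0,\infty)$ onto $(0,1)$.

### 3.2 Two-Level Designs

**Theorem 1:** *Let every factor have two levels, and let $\star$ be any of the three classes.*

*(a) For every $d$ and $C\ge1$, $P_\star(C)\ge\Lambda_d(\rho_\star(C),C-1)$.*

*(b) For fixed $C>1$, with $\gamma_\star(C)=\psi_C(\rho_\star(C))$,*
$$P_\star(C)=N^{\gamma_\star(C)+o(1)}=(\log K)^{\gamma_\star(C)+o(1)} .$$

*(c) $P_\star(1)=(\rho_\star(1)+o(1))\,w=(\rho_\star(1)+o(1))\log_2K$.*

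*(d) For every $C\ge1$, $0<\rho_{\rm all}(C)\le\rho_{\rm com}(C)<\rho_{\rm sel}(C)\le1$. Hence $0<\gamma_{\rm all}(C)\le\gamma_{\rm com}(C)<\gamma_{\rm sel}(C)<1$ for every $C>1$.*

Thus $\log K$ is the right order only at $C=1$. The lower bound comes from means in which all terms of order below some $k$ are strong, those of order $k$ are near the noise level, and the rest vanish. The maximum in $\Lambda_d$ is at $k\approx d\rho_\star/(2\rho_\star+C-1)$. The main work is to show that no less regular pattern of effects is substantially harder.

### 3.3 Combining Only Hierarchical Models

The lower bounds apply in particular to procedures that use only hierarchical fits. The estimators that match them may use other fits as well. The next result avoids these.

**Theorem 2:** *Let every factor have two levels. Fix $C>1$ and $\tau>0$, and put*
$$u_\tau=\max\{E(|Z|-\tau)_+^2,\ 1+\tau^2-C\},\qquad Z\sim N(0,1).$$
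*There is a data dependent convex combination of the hierarchical fits $\hat\mu^{(D)}$ that satisfies (1) with $P\le N^{\psi_C(u_\tau)+o(1)}$.*

### 3.4 General Numbers of Levels

**Theorem 3:** *Fix $C>1$ and one of the three classes. If exactly $d_2$ of the $d$ factors have two levels, then*
$$\log_2\max\{P_\star(C),1\}=\gamma_\star(C)\,d_2+o(d),$$
*uniformly in $d_2$ and in the numbers of levels of the other factors.*

Note that $K$ does not depend on the numbers of levels. With no two-level factors, the price is at most $(\log K)^{o(1)}$.

## 4 Combining Within Brackets

In this section every factor has two levels. A *bracket* is a pair $B=(L,U)$ of hierarchical models with $L\subseteq U$. The terms in $W=U\setminus L$ are *undecided*. We construct a list of brackets that covers all hierarchical models and from which a good bracket can be chosen at negligible cost. The price is then paid only on the undecided terms.

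The list is generated by asking questions about an arbitrary hierarchical model $D$. Fix $0<\epsilon<1/2$. Start with $L=\{\emptyset\}$ and with all terms in $U$. Let $e(S)$ be the number of subsets of $S$ outside the current $L$. A *pass with threshold $t$* repeats the following as long as some $S\in U$ has $e(S)>t$.

> Take such an $S$ of smallest cardinality, breaking ties in a fixed order, and ask whether $S\in D$. If so, add all subsets of $S$ to $L$. If not, remove all supersets of $S$ from $U$.

Run a pass with $t=d^2$ and then a pass with $t=\epsilon^2d$. Let $\mathcal B$ be the list of final brackets, one for each answer string that can occur. Put $h=\lfloor2\log_2d\rfloor+1$ and $q=(d+1)^{-h-3}$. If $B$ arises from $y$ positive and $y'$ negative answers, put
$$\Delta_B=-y\log q-y'\log(1-q).$$

A *local rule* gives, for each $W$, an estimator $x-\Gamma_W(x)$ of $\theta_W$ from an observation $x\in\mathbb R^W$. It may be randomized. Let $g_W(x)$ and $v_W(x)$ be the means of $\Gamma_W(x)$ and $\|\Gamma_W(x)\|^2$ over the randomization.

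**Algorithm**

- *Step 1.* For each $B\in\mathcal B$, let $\hat\theta^B$ equal $X$ on $L$, $X_W-s\Gamma_W(X_W/s)$ on $W$, and zero outside $U$.
- *Step 2.* Compute
$$RSS_B=\|X_{U^c}\|^2+s^2v_W(X_W/s),\qquad df_B=|U|-(\operatorname{div}g_W)(X_W/s).$$
- *Step 3.* Choose $\hat B$ to minimize $RSS_B+2s^2df_B+s^2\operatorname{pen}(B)$, where
$$\operatorname{pen}(B)=d^{-2/3}|U|+4d^{3/4}\Delta_B .$$
- *Step 4.* Carry out any randomization and report $\hat\theta=\hat\theta^{\hat B}$.

Remarks:

(1) For Theorem 1, the local rule applies a smooth, nearly minimax scalar rule to each undecided term.

(2) For Theorem 2, the local rule minimizes $\frac12\|x-\vartheta\|^2+\tau\Omega(\vartheta)$ over $\vartheta\in\mathbb R^W$, where
$$\Omega(\vartheta)=\min\Big\{\frac12\sum_{S\in W}\Big(\frac{\vartheta_S^2}{\omega_S}+\omega_S\Big):\ \omega\ge0,\ \ \omega_S\ge\omega_T\text{ for }S\subset T\Big\}, \tag{2}$$
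with $0/0=0$. Penalties of this form are due to Micchelli et al. (2013).

(3) The questioning scheme is a variant of the container method of Kleitman and Winston (1982). Balogh et al. (2016) apply that method, including versions with two stages, in the Boolean lattice. Our version has a code length that scales with the size of the model, and it bounds the number of undecided terms against the number of included ones. Step 3 is a penalized form of the risk estimate of Stein (1981).

## 5 The Leading Constant Two

We now take $C=2$, the most favorable value of the constant in the ARM bound. Table 1 collects the results. The numbers come from the one-dimensional normal integrals specified below, and no simulation is involved.

| Procedure | Type of bound | $u$ | Exponent of $\log K$ |
|---|---|---|---|
| Any estimator | lower | 0.09 | $>0.38$ |
| Combining hierarchical fits | upper | 0.132 | $<0.49$ |
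| Any selection rule | lower | 0.30 | $>0.69$ |
| Leung–Barron guarantee, any prior | lower | $2e^{-1/4}-1$ | $>0.83$ |

Table 1. Exponents $\psi_2(u)$ for Two-Level Designs as $d\to\infty$

### 5.1 Combining and Selection

For $\tau=1.06$ we have $E(|Z|-\tau)_+^2\approx0.1318$ and $\tau^2-1=0.1236$. Theorem 2 gives the second row.

Any prior on $\theta$ gives a lower bound on $\rho_\star(2)$. First put mass $0.9$ at $0$ and $0.05$ at each of $\pm2.5$. With $X\sim N(2.5,1)$ and $b=e^{-25/8}/9$, the Bayes risk is
$$0.625\,E\,\frac{1+be^{-2.5X}}{1+b\cosh(2.5X)}\approx0.293 .$$
Subtracting $2\times0.1$ shows that $\rho_{\rm all}(2)>0.09$.

Next put mass $3/4$ at $0$ and $1/8$ at each of $\pm2$. The Bayes selection rule keeps $x$ when $3e^2+\cosh2x<4\sinh(2x)/x$. The power series of the difference has two sign changes, so this is a single interval of $|x|$. Its endpoints are approximately $1.793$ and $3.933$. The risk of this rule is approximately $0.3582$ at $0$ and $2.1349$ at $\pm2$. The average excess over $2\min(\theta^2,1)$ is therefore approximately $0.302$, and $\rho_{\rm sel}(2)>0.30$.

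### 5.2 Comparison with Exponential Weights

For known $\sigma$ and any prior $\pi$ on sets $D'$ of terms, Leung and Barron (2006) give a mixture whose risk, in our units, is at most
$$\min_{D'}\{r(D',\theta)+4\log(1/\pi_{D'})\}. \tag{3}$$
We show that no prior turns (3) into a bound of the right order.

Let $D$ contain all terms of order below $k$, and each term of order $k$ independently with probability $\alpha=1-e^{-1/4}$. Let $\theta$ vanish off $D$ and tend to infinity on $D$. Then $r^*\le|D|$, while (3) tends to
$$b(D)=\min_{D'\supseteq D}\{|D'|+4\log(1/\pi_{D'})\}.$$
Put $m=\binom d{<k}+\binom dk$. Every fixed $D'$ satisfies $\Pr(D\subseteq D')\le e^{-(m-|D'|)/4}$. Hence
$$Ee^{-b(D)/4}\le\sum_{D'}\pi_{D'}e^{-|D'|/4}\Pr(D\subseteq D')\le e^{-m/4},$$
and $Eb(D)\ge m$ by Jensen's inequality. It follows that
$$E\{b(D)-2|D|\}\ge(1-2\alpha)\binom dk-\binom d{<k}.$$
So any remainder deduced from (3) at $C=2$ is at least $\Lambda_d(2e^{-1/4}-1,1)$. Lemma 1 in the appendix gives the last row of the table. This is a limit on the guarantee (3), and we make no claim about the actual risk of the mixture.

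## 6 Summary and Conclusion

For balanced, replicated Gaussian designs with a growing number of factors, we have shown the following.

- With two-level factors and fixed $C>1$, the optimal remainder is a power of $\log K$ strictly between 0 and 1. At $C=1$ it is asymptotic to a constant times $\log K$. Both are determined by a scalar problem.
- Selection has a strictly larger exponent than combining for every $C>1$. At $C=2$ the gap holds even if only hierarchical fits are combined.
- For $C>1$, factors with three or more levels do not contribute to the exponential order of the price.

The upper bounds are asymptotic in $d$ and are not meant for experiments with three or four factors. The algorithm searches a very long list and is not proposed for routine computation. The exact exponents for procedures restricted to hierarchical fits remain open. For combining at $C=2$, Table 1 gives the bounds 0.38 and 0.49.

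## Appendix: Theory and Proof

### A risk bound for the algorithm

Until the proof of Theorem 3, all factors have two levels, so $N=2^d$. Fix $C\ge1$ and $u>0$. We require two properties of the local rule, with constants that do not depend on $d$.

**Condition 1:** For some $\kappa$, every $g_W$ is $\kappa$-Lipschitz and $v_W\le\kappa^2|W|$.

**Condition 2:** For all nonrandom $s$ in a fixed neighborhood of 1, all $W$ and $\theta$, and all hierarchical $D$,
$$E\|X_W-s\Gamma_W(X_W/s)-\theta_W\|^2\le u|W|+C\big(|W\cap D|+\|\theta_{W\setminus D}\|^2\big).$$

**Proposition 1:** *Assume Conditions 1 and 2 and let $\delta>0$. If $\epsilon$ is small enough, then for all large $d$, all $\nu\ge N$ and all $\theta$, the algorithm satisfies*
$$E\|\hat\theta-\theta\|^2-Cr^*(\theta)\le\begin{cases}N^{\psi_C(u)+\delta},&C>1,\\ (u+\delta)w,&C=1.\end{cases}$$

Applied to all terms at once, the local rule would guarantee only the remainder $uN$. The proposition shows how much the hierarchy saves. We need two lemmas.

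**Lemma 1:** *For fixed $u,a>0$, $\Lambda_d(u,a)=2^{(H(p)+o(1))d}$, where $p=u/(2u+a)$.*

*Proof:* From $k-1$ to $k$, the expression defining $\Lambda_d$ changes by $u\binom dk-(u+a)\binom d{k-1}$. This is nonnegative exactly when $k\le p(d+1)$. So for large $d$ we have $\Lambda_d\le u\binom d{\lfloor p(d+1)\rfloor}$.

Conversely, let $0<p'<p$ and $k=\lfloor p'd\rfloor$. Comparison with a geometric series gives $\binom d{<k}\le\binom dk\,p'/(1-2p')$. Since $u>ap'/(1-2p')$, $\Lambda_d$ is at least a positive constant times $\binom dk$. Apply Stirling's formula and let $p'\uparrow p$. ∎

**Lemma 2:** *The list $\mathcal B$ has the following properties.*

*(i) $\sum_Be^{-\Delta_B}\le1$, and every hierarchical $D$ satisfies $L\subseteq D\subseteq U$ for some $B\in\mathcal B$.*

*(ii) For large $d$, every $B\in\mathcal B$ has $\Delta_B\le c_\epsilon\,d^{-1}(\log d)^3\min(|L|,w)$, where $c_\epsilon$ depends only on $\epsilon$.*

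*(iii) For every $B\in\mathcal B$ and all $u,a\ge0$,*
$$u|W|-a|L|\le\Lambda_d\big(u/(1-\epsilon),a\big)_++u\,2^{H(\epsilon)d}.$$

*Proof:* (i) Throughout the questioning, $L$ and $U$ are hierarchical and $L\subseteq D\subseteq U$. Each question removes the questioned term from $U\setminus L$. So the process ends, and no term is questioned twice. Previous answers determine the next question and whether to stop, so the answer strings are prefix-free. The number $e^{-\Delta_B}$ is the probability of the string under independent Bernoulli($q$) answers. These probabilities sum to at most 1.

(ii) If $T\subseteq S$ and $T\notin L$, then all $2^{|S\setminus T|}$ sets between $T$ and $S$ lie outside $L$. Since $2^h>d^2$, at any stage
$$e(S)\le d^2,\quad T\subseteq S,\quad T\notin L\qquad\Longrightarrow\qquad|S\setminus T|<h. \tag{4}$$

Let $W_1$ be the undecided family after the first pass. By (4), its chains have at most $h$ members. It is therefore a union of at most $h$ antichains, and $|W_1|\le hw$ by Sperner's theorem.

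A positive answer adds more than $t$ undecided terms to $L$. So, with $L$ denoting the final family,
$$y\le\frac{|L|}{d^2}+\frac{\min(|L|,hw)}{\epsilon^2d}.$$

Now let $S$ be a questioned term. Deleting one element gives a set $S'\in U$, and $e(S')\le d^2$ at that time because $S$ had smallest cardinality. Deleting $\min(h,|S'|)$ further elements gives a member of $L$, by (4) or because the result is empty. Hence there are at most $|L|(d+1)^{h+1}$ questions. Using $-\log(1-q)\le2q$, we get
$$\Delta_B\le y(h+3)\log(d+1)+2|L|/d^2 .$$
Finally, $|L|\le(d+1)w$ gives $|L|/d^2\le2\min(|L|,w)/d$, and (ii) follows.

(iii) Let $\lambda_k$ and $\lambda_k'$ be the proportions of terms of order $k$ that lie in $L$ and in $W$. Then $\lambda_0=1$, and we set $\lambda_{d+1}=0$. Deleting a random element from a uniform $k$-set gives a uniform $(k-1)$-set. The result lies in $L$ whenever the original does. Thus $\alpha_k=\lambda_{k-1}-\lambda_k$, for $1\le k\le d+1$, is a probability vector, and
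$$|L|=\sum_k\alpha_k\binom d{<k}.$$

If the original set $S$ lies in $W$, then $e(S)\le\epsilon^2d$, so the result lies in $L$ with probability at least $1-\epsilon^2d/k$. For $k\ge\epsilon d$ this gives $\alpha_k\ge(1-\epsilon)\lambda'_k$. At most $2^{H(\epsilon)d}$ terms have smaller order, so
$$|W|\le\frac1{1-\epsilon}\sum_k\alpha_k\binom dk+2^{H(\epsilon)d}.$$
Combine the last two displays, noting that the contribution of $k=d+1$ to $u|W|-a|L|$ is nonpositive. ∎

**Proof of Proposition 1:**

Put $\eta=d^{-3/4}$ and $\kappa'=1+\kappa$. We take $d$ large, and $c$ denotes constants depending only on $\kappa$.

Condition on $s$. Let $\mathcal L_B$ and $f_B(Z)$ be the means of $\|\hat\theta^B-\theta\|^2$ and $\hat\theta^B-\theta$ over the randomization. Then $\|f_B\|^2\le\mathcal L_B$, and the risk of the algorithm is $E\mathcal L_{\hat B}$.

The map $f_B$ is $\kappa'$-Lipschitz. Its Jacobian vanishes outside the $U\times U$ block and has trace $df_B$, so $|df_B|\le\kappa'|U|$. Expanding $\|X-\hat\theta^B\|^2$ gives
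$$RSS_B+2s^2df_B=\|Z\|^2+\mathcal L_B-\xi_B,\qquad\xi_B=2(\langle Z,f_B\rangle-s^2df_B).$$
By Step 3, for every $B$,
$$\mathcal L_{\hat B}\le\mathcal L_B-\xi_B+s^2\operatorname{pen}(B)+\xi_{\hat B}-s^2\operatorname{pen}(\hat B). \tag{5}$$

*An exponential inequality.* We use the Gaussian change of variables, a device familiar from stochastic analysis (Üstünel and Zakai, 2000). Since $\eta\kappa'\le1/2$, the map $z\mapsto z-\eta f_B(z)$ is a bi-Lipschitz bijection. Therefore
$$E\big[\det(I-\eta\nabla f_B)\exp\{\eta\langle Z,f_B\rangle-\eta^2\|f_B\|^2/2\}\,\big|\,s\big]=1 .$$
The series for the logarithm gives
$$\log\det(I-\eta\nabla f_B)\ge-\eta\,df_B-\eta^2\kappa'^2|U|.$$
Define
$$M=\max_B\big\{2(\langle Z,f_B\rangle-df_B)-\eta\mathcal L_B-2\eta\kappa'^2|U|-2\Delta_B/\eta\big\}.$$
Then $E[e^{\eta M/2}\mid s]\le\sum_Be^{-\Delta_B}\le1$, so $E[M\mid s]\le0$.

Let $D$ attain $r^*(\theta)$, and from now on let $B=(L,U)$ be a bracket containing it. Put $a=C-1$ and $A=\|\theta_{U^c}\|^2$.

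*The case $|s^2-1|\le\eta$.* Since $\eta=o(d^{-2/3})$ and $s^2\ge1/2$, the definition of the penalty gives
$$\xi_{\hat B}-s^2\operatorname{pen}(\hat B)\le M+\eta\mathcal L_{\hat B}.$$
Stein's identity $E[\langle Z,f_B\rangle\mid s]=E[df_B\mid s]$ gives $E[-\xi_B\mid s]\le2\eta\kappa'|U|$. So (5) yields
$$(1-\eta)E[\mathcal L_{\hat B}\mid s]\le E[\mathcal L_B\mid s]+2\operatorname{pen}(B).$$
Condition 1 gives $E[\mathcal L_B\mid s]\le c(|U|+A)$. Condition 2 gives
$$E[\mathcal L_B\mid s]\le|L|+A+u|W|+C\big(|W\cap D|+\|\theta_{W\setminus D}\|^2\big)=Q,$$
where $Q=Cr^*(\theta)+u|W|-a|L|-aA$. Hence
$$E[\mathcal L_{\hat B}\mid s]\le Q+c\eta(|U|+A)+3\operatorname{pen}(B). \tag{6}$$

*The case $|s^2-1|>\eta$.* We always have $\mathcal L_{\hat B}\le2\|Z\|^2+2RSS_{\hat B}$. By Step 3 and Condition 1,
$$RSS_{\hat B}\le\|X_{U^c}\|^2+cs^2N+s^2\operatorname{pen}(B).$$
Thus $E[\mathcal L_{\hat B}\mid s]\le c(1+s^2)(N+A+\operatorname{pen}(B))$. The chi-squared tail bound $\Pr(|s^2-1|>\eta)\le2e^{-\nu\eta^2/8}$ and the Cauchy–Schwarz inequality give
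$$E[(1+s^2)\mathbf 1\{|s^2-1|>\eta\}]=o(\eta/N).$$
So this case contributes at most $\eta(1+A+\operatorname{pen}(B))$ to the risk.

*Conclusion.* Adding this contribution to (6) and applying Lemma 2(ii), we obtain, for large $d$,
$$E\|\hat\theta-\theta\|^2-Cr^*(\theta)\le u|W|-a|L|-aA+5d^{-2/3}(|U|+A)+d^{-1/5}\min(|L|,w). \tag{7}$$

If $a>0$, take $\epsilon<a$. For large $d$, the right side of (7) is at most $(u+\epsilon)|W|-(a-\epsilon)|L|$. By Lemma 2(iii) and Lemma 1, this is at most $N^{\psi_C(u)+\delta}$ when $\epsilon$ is small and $d$ is large.

If $a=0$, use $A\le r^*(\theta)\le N$ and $w\asymp N/\sqrt d$. By Lemma 2(iii), the right side of (7) is at most $uw/(1-\epsilon)+o(w)$. ∎

### The scalar problem

We describe a scalar rule by a function $g$.

- In the classes all and com, the estimate is $x-g(x)$, and we put $v=g^2$.
- In the class sel, $x$ is dropped with probability $g(x)/x$, and we put $v(x)=xg(x)$.

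In com and sel we require $g(x)/x\in[0,1]$. In each class $g^2\le v$. With $z=x-\theta$, the expected loss given $x$ is
$$\ell_g=z^2-2zg(x)+v(x).$$
It is nonnegative and convex in $g$, and
$$v/2-z^2\le\ell_g\le2z^2+2v. \tag{8}$$
The *regret* of $g$ at $\theta$ is $E_\theta\ell_g-C\min(\theta^2,1)$. For a finitely supported prior $\pi$, let $V_\star(\pi)$ be the least average regret in the class.

**Lemma 3:** *Let $C\ge1$.*

*(i) $0<\rho_\star\le1$, and $\rho_\star=\sup_\pi V_\star(\pi)$ over finitely supported symmetric priors.*

*(ii) Each class contains smooth, compactly supported $g$ whose maximum regret is arbitrarily close to $\rho_\star$.*

*(iii) $\rho_{\rm com}<\rho_{\rm sel}$.*

*Proof:* (i) This is the usual minimax argument. The function $V_\star$ is concave and invariant under reflection, so restricting to symmetric priors does not change its supremum $V$. We have $V\le\rho_\star$, and $g=0$ shows that $\rho_\star\le1$.

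For finite $F\ni0$ and $\delta>0$, consider the rules with regret at most $V+\delta$ on $F$. This set is nonempty. Otherwise, separating the convex set of vectors that dominate some regret vector from $(-\infty,V+\delta]^F$ would give a prior with $V_\star(\pi)\ge V+\delta$. Here we use that Bayes rules for finitely supported priors have finite risk everywhere.

As a subset of $L^2(\varphi)$, this set of rules is convex, closed by Fatou's lemma, and bounded by (8) at $\theta=0$. It is therefore weakly compact. These sets have the finite intersection property, so some rule has regret at most $V$ everywhere. Thus $\rho_\star=V$ and the infimum is attained.

If $\rho_\star\le0$, the minimax rule has zero risk at $0$. Its estimate is then $0$ almost everywhere and its regret is unbounded, a contradiction.

(ii) Let $g$ be minimax. Let $\chi$ equal 1 on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between. For $T\ge1$ put $g_T(x)=\chi(x/T)g(x)$. By convexity,
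$$\ell_{g_T}-z^2\le\chi(x/T)(\ell_g-z^2)\le\chi(\theta/T)(\ell_g-z^2)+|z|(\ell_g+z^2)/T .$$
By (8), $E_\theta v$ is bounded in $\theta$. So is $E_\theta|Z|v$, because $|z|\varphi(z)\le\varphi(z-1)+\varphi(z+1)$. Hence, uniformly in $\theta$,
$$E_\theta\ell_{g_T}\le\chi(\theta/T)E_\theta\ell_g+1-\chi(\theta/T)+O(1/T).$$
Wherever $\chi(\theta/T)<1$, we have $1\le C\min(\theta^2,1)$. So $g_T$ has regret at most $\rho_\star+O(1/T)$.

Now mollify $g_T$ in the class all, or $g_T(x)/x$ in the other two classes. This gives smooth rules in the same class, with a common compact support, that converge to $g_T$ in $L^2(dx)$. Their risks converge uniformly in $\theta$, because $\varphi(z)$ and $z\varphi(z)$ are bounded.

(iii) For a symmetric prior with marginal density $f$, put $\beta(x)=-f'(x)/(xf(x))$. The posterior mean is $x(1-\beta(x))$, so $\beta\le1$. Writing $b=g(x)/x$, the average risks in com and sel are, respectively,
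$$1+\int x^2(b^2-2b\beta)f\,dx\qquad\text{and}\qquad1+\int x^2b(1-2\beta)f\,dx .$$
Minimizing pointwise over $b\in[0,1]$ gives
$$V_{\rm sel}(\pi)-V_{\rm com}(\pi)=\int x^2\min(\beta_+,1-\beta)^2f\,dx. \tag{9}$$

Choose symmetric priors $\pi_j$ with $V_{\rm com}(\pi_j)\to\rho_{\rm com}$ that converge vaguely to a subprobability measure $\pi$. We claim that $\pi$ has mass outside $\{0\}$. The regret of hard thresholding at $T$ is continuous, and its positive part vanishes at infinity. If the claim failed, we would get $\rho_{\rm com}\le E[Z^2\mathbf 1\{|Z|>T\}]$ for every $T$, contradicting (i).

The marginal densities and their derivatives converge pointwise to those of $f=\pi*\varphi>0$. By the claim and symmetry, the limiting $\beta$ is less than 1 for all $x>0$. Since $f$ vanishes at infinity, $\beta>0$ on some interval of positive $x$. Fatou's lemma shows that (9) is bounded away from zero for large $j$. This proves (iii). ∎

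### Proof of Theorem 1

Part (d) follows from Lemma 3 and the inclusion of the classes.

For (a), fix $\sigma$ and $k$, and make the $\theta_S$ independent. Use $N(0,\lambda)$ when $|S|<k$, a finitely supported prior $\pi$ when $|S|=k$, and $\theta_S=0$ when $|S|>k$. The terms of order below $k$, together with any set of terms of order $k$, form a hierarchical model. So
$$r^*(\theta)\le\binom d{<k}+\sum_{|S|=k}\min(\theta_S^2,1).$$
The other contrasts, the residuals and any randomization are independent of $(\theta_S,X_S)$. Conditionally on them, $\hat\theta_S$ is a scalar rule of the same class. Averaging over the prior gives
$$P_\star(C)\ge V_\star(\pi)\binom dk+\Big(\frac\lambda{1+\lambda}-C\Big)\binom d{<k}.$$
Let $\lambda\to\infty$ and apply Lemma 3(i). This proves (a). The lower bounds in (b) and (c) follow from Lemma 1 and from $\Lambda_d(u,0)=uw$.

For the upper bounds, let $u>\rho_\star(C)$. Lemma 3(ii) gives a smooth, compactly supported $g$ with maximum regret below $u$. Apply it to each coordinate of $W$. The algorithm then belongs to the class $\star$, and Condition 1 holds.

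As $s\to1$, the functions $sg(x/s)$ and $s^2v(x/s)$ converge uniformly to $g$ and $v$. So the rescaled rule has regret at most $u$ for $s$ near 1. Since
$$\sum_{S\in W}\min(\theta_S^2,1)\le|W\cap D|+\|\theta_{W\setminus D}\|^2,$$
Condition 2 holds. Apply Proposition 1, and let $u\downarrow\rho_\star(C)$ and $\delta\downarrow0$. The expressions in terms of $K$ follow from Kleitman's theorem $\log_2K\sim w$. ∎

### Proof of Theorem 2

The function $\Omega$ in (2) is the partial minimum of a jointly convex function, and it is even and positively homogeneous. Let $D$ be hierarchical and put $F=D\cap W$. Taking $\omega$ constant on $F$ and zero elsewhere gives
$$\Omega(\vartheta\mathbf 1_F)\le\sqrt{|F|}\,\|\vartheta_F\|. \tag{10}$$
If $\omega$ is feasible, so is $\omega\mathbf 1_F$. Together with the inequality of arithmetic and geometric means, this gives
$$\Omega(\vartheta)\ge\Omega(\vartheta\mathbf 1_F)+\|\vartheta_{W\setminus F}\|_1. \tag{11}$$
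In particular, the choices $D=U$ and $D=L$ show that $\Omega$ is a norm.

Let $\hat\vartheta(x)$ be the minimizer in Remark (2), and let $\omega$ attain $\Omega(\hat\vartheta)$. Minimizing over $\vartheta$ with this $\omega$ fixed shows that
$$\hat\vartheta_S=x_S\,\omega_S/(\omega_S+\tau).$$
Extend these multipliers by 1 on $L$ and by 0 outside $U$. They are nonincreasing under inclusion, so their upper level sets at levels in $(0,1)$ are hierarchical models. Integrating over the level expresses the output of the algorithm as a convex combination of hierarchical fits.

The residual $g_W(x)=x-\hat\vartheta(x)$ of a proximal map is 1-Lipschitz. It lies in $\tau\partial\Omega(\hat\vartheta)$, so its norm is at most $\tau\sqrt{|W|}$ by (10) with $F=W$. This is Condition 1.

For Condition 2 we use a subgradient argument, as in Koltchinskii et al. (2011) and Oymak and Hassibi (2016). Put $\theta^0=\theta_W\mathbf 1_F$. Let $\zeta_F$ be a nonrandom subgradient at $\theta^0$ of the restriction of $\Omega$ to $\mathbb R^F$. By (10), $\|\zeta_F\|^2\le|F|$. For $S\in W\setminus F$, let $\zeta_S$ be the point of $[-1,1]$ nearest to $Z_S/\tau$. By (11), $\zeta\in\partial\Omega(\theta^0)$.

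With $\hat\vartheta=\hat\vartheta(X_W)$, monotonicity of the subdifferential gives $\langle X_W-\hat\vartheta-\tau\zeta,\hat\vartheta-\theta^0\rangle\ge0$. Equivalently,
$$\|\hat\vartheta-\theta_W\|^2\le\|\theta^0-\theta_W\|^2+2\langle Z_W-\tau\zeta,\hat\vartheta-\theta^0\rangle-\|\hat\vartheta-\theta^0\|^2 .$$
The last two terms sum to at most $\|Z_W-\tau\zeta\|^2$. Taking expectations,
$$\begin{aligned}E\|\hat\vartheta-\theta_W\|^2&\le\|\theta_{W\setminus F}\|^2+(1+\tau^2)|F|+|W\setminus F|\,E(|Z|-\tau)_+^2\\&\le u_\tau|W|+C\big(|F|+\|\theta_{W\setminus F}\|^2\big).\end{aligned}$$
Rescaling by $s$ replaces $\tau$ by $s\tau$, and $u_\tau$ is continuous in $\tau$. So Condition 2 holds for every $u>u_\tau$. Apply Proposition 1, letting $u\downarrow u_\tau$ and $\delta\downarrow0$ slowly as $d\to\infty$. ∎

### Proof of Theorem 3

Write $\gamma=\gamma_\star(C)$. For the lower bound we may assume $d_2\ge1$. Set $\theta_S=0$ whenever $S$ contains a factor with more than two levels. The proof of Theorem 1(a) then gives $P_\star(C)\ge\Lambda_{d_2}(\rho_\star(C),C-1)$, and Lemma 1 applies.

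For the upper bound, fix $\delta>0$. Write each term as $S_2\cup T$, where $S_2$ contains its two-level factors and $T$ the others. The term has $m_T\ge2^{|T|}$ degrees of freedom.

*Terms with $m_T\le d^2$.* For each such $T$ and each contrast index $i\le m_T$, the coordinates $(X_{S_2\cup T,i})_{S_2}$ form a two-level problem with $d_2$ factors and $\nu\ge2^{d_2}$. Apply the estimator of Theorem 1(b), or keep all coordinates if $d_2$ is below a fixed bound. The remainder is at most $c_\delta2^{(\gamma+\delta)d_2}$.

For hierarchical $D$, the section $\{S_2:S_2\cup T\in D\}$ is hierarchical or empty. Adding $\emptyset$ to it increases its risk by at most 1. There are at most $d^2(d+1)^{2\log_2d}=2^{o(d)}$ pairs $(T,i)$. So the total risk on these terms is at most $C$ times their contribution to $r(D,\theta)$, plus $2^{(\gamma+\delta)d_2+o(d)}$.

*Terms with $m=m_S>d^2$.* Keep $X_S$ exactly when $\|X_S\|^2>2ms^2$. Fix a small $\eta>0$. Since $\nu\ge m$, the following hold outside an event of probability at most $6e^{-\eta^2m/8}$:
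$$\big|\|Z_S\|^2-m\big|\le\eta m,\qquad|s^2-1|\le\eta,\qquad2|\langle Z_S,\theta_S\rangle|\le\eta(m+\|\theta_S\|^2).$$
When they hold, there are two possibilities.

- If the term is kept, then $(1+\eta)\|\theta_S\|^2\ge(1-4\eta)m$, and the loss is at most $(1+\eta)m$.
- If it is dropped, then $(1-\eta)\|\theta_S\|^2\le(1+4\eta)m$, and the loss is $\|\theta_S\|^2$.

For $\eta$ small in terms of $C>1$, the loss is at most $C\min(m,\|\theta_S\|^2)$ in both cases. This is at most $C$ times the term's contribution to $r(D,\theta)$.

The loss never exceeds $2\|Z_S\|^2+4ms^2$. By the Cauchy–Schwarz inequality, the exceptional event therefore contributes $O(me^{-\eta^2m/16})$. Summed over at most $2^d$ terms with $m>d^2$, this tends to zero.

Hence $P_\star(C)\le2^{(\gamma+\delta)d_2+o(d)}$. Since $\delta$ is arbitrary and $d_2\le d$, the theorem follows. ∎
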